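\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amsthm,amssymb}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eqd}{\overset{d}{=}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Identification of Hidden Inhibitors in SPDE Models\\ of Activator-Inhibitor Type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic activator-inhibitor models are fitted to recordings in which only the activator is visible. We prove that the law of the activator on an arbitrarily short time interval determines the whole system, up to an affine change of the hidden variable. This includes both diffusivities, both noise levels, the initial law and both reaction terms, for which no parametric form is assumed. For one inhibitor it is enough that the kinetics are smooth, that the inhibitor acts monotonically and that all states can be reached. Under a separation condition the result extends to several hidden species, whose number is then identified as well. We deduce consistent estimation of the hidden equation from local measurements, and the identifiability of all parameters in the stochastic Meinhardt model for cell repolarisation.
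\end{abstract}

\section{Introduction}

Stochastic partial differential equations (SPDEs) are now being calibrated to microscopy data of living cells. A basic obstacle is that a recording typically follows one marked species, while the standard explanations of pattern formation need at least two. We show that dynamic noise and spatial extension together remove this obstacle: the fluctuations of the visible species determine the equation of the invisible one.

We work with stochastic reaction-diffusion systems
\begin{equation}\label{eq:model}
\begin{cases}
\frac{\partial}{\partial t}A(t,x)=D_A\frac{\partial^2}{\partial x^2}A(t,x)+f(A(t,x),I(t,x),x)+\sigma_A\xi_A(t,x),\\[2pt]
\frac{\partial}{\partial t}I(t,x)=D_I\frac{\partial^2}{\partial x^2}I(t,x)+g(A(t,x),I(t,x),x)+\sigma_I\xi_I(t,x),
\end{cases}
\end{equation}
on a circle, driven by independent space-time white noises $\xi_A,\xi_I$. The activator $A$ is observed. The inhibitor $I$, which may have several components, is not.

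In the mechanism of Turing \cite{Turing}, adapted to cell polarisation by Meinhardt \cite{Meinhardt}, a pattern arises because the inhibitor spreads faster than the activator. The central hypothesis $D_I>D_A$ thus concerns a species that is not measured, and whose kinetics are only postulated. A fitted value of $D_I$ has a physical meaning only if the data cannot be explained equally well by another diffusivity with other kinetics.

Altmeyer, Bretschneider, Jan\'ak and Rei\ss{} \cite{ABJR} proposed a stochastic Meinhardt model of the form \eqref{eq:model}. Building on \cite{AR,ACP}, they estimate $D_A$ from local measurements, and show that the inhibitor is asymptotically negligible for this purpose. Pasemann et al.\ \cite{PFABS} also estimate reaction coefficients, in a FitzHugh-Nagumo model with a noise-free inhibitor of known diffusivity. As noted in \cite{PBS}, an unknown inhibitor diffusivity falls outside that linearly parametrised framework. Nonparametric inference on reaction terms has been developed for scalar equations without a hidden component \cite{HT,Gaudlitz,AG}. The closest work on a hidden noisy component with feedback is by Gaudlitz and G\"okalp \cite{GG}. They efficiently estimate one coupling constant of a two-dimensional Ornstein-Uhlenbeck process, the other coefficients being known, and they name the model of \cite{ABJR} as a motivation for extensions to linear SPDEs.

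Identifiability itself has been studied for parametric stochastic differential equations \cite{Browning}, for parametric PDEs \cite{Byrne}, and for unknown functions in deterministic differential equations \cite{Loman}. A Carleman estimate recovers one coefficient of a linear deterministic reaction-diffusion system from one component \cite{CGR}. Linear stochastic systems with all species observed are treated in \cite{Schlicke}, and latent diffusions observed through an invertible map in \cite{Wang}. We know of no earlier result that identifies the hidden equation of a nonlinear SPDE system.

Our main result, Theorem \ref{thm:main}, says that two systems \eqref{eq:model} produce the same law of $A$ only if they differ by an affine change of the hidden variable. In particular they have the same hidden diffusivities. No external input is needed, the initial state may be random with unknown law, and there is no exceptional set of parameters.

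Mathematically, the starting point is that reweighting the observed paths imitates a short injection of activator. Expressing a response through a change of measure is classical \cite{Bismut}, and the exponential factor that appears is familiar from robust filtering \cite{Clark}. The new step is to let the injection oscillate rapidly in space, in the manner of Young measures \cite{Tartar}. Diffusion erases such a pulse at once, but the weight retains a Laplace transform of the hidden state. A second use of oscillations shows that only affine changes of variables preserve the form \eqref{eq:model}. The conclusion resembles the uniqueness of minimal realisations in control theory \cite{Sussmann}, with noise taking the place of the input.

Section \ref{sec:model} fixes the model. Section \ref{sec:noise} describes the information that the noise provides in complete generality, and Section \ref{sec:ident} contains the identification theorem. It is applied to estimation in Section \ref{sec:est}. Section \ref{sec:meinhardt} treats the Meinhardt model, and a discussion follows in Section \ref{sec:disc}. The proofs are given in Appendix \ref{app}.

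\section{The stochastic activator-inhibitor model}\label{sec:model}

Let $\Lambda=\R/(L\mathbb Z)$, write $\Delta=\partial^2/\partial x^2$ and fix $T>0$. A \emph{system} consists of the following data.
\begin{itemize}
\item A number $n\ge1$ of hidden species, constants $D_A,\sigma_A>0$, a positive diagonal matrix $D_I\in\R^{n\times n}$, and a matrix $\sigma_I\in\R^{n\times n}$, which may be singular or zero.
\item Continuous functions $f:\R\times\R^n\times\Lambda\to\R$ and $g:\R\times\R^n\times\Lambda\to\R^n$ of $(a,i,x)$, which are Lipschitz continuous in $(a,i)$ uniformly in $x$.
\item The law of an initial value $X_0=(A_0,I_0)\in C(\Lambda;\R^{1+n})$, independent of the noise, with $\E\exp(r\norm{X_0}_\infty)<\infty$ for all $r>0$.
\end{itemize}
The noise $\xi_I$ has $n$ independent components. Equation \eqref{eq:model} then has a unique continuous mild solution $X=(A,I)$, and we write $X_t=X(t,\cdot)$. Primes always refer to a second system.

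Kinetics cannot be learned at states that are never visited. We call a system \emph{reachable} if the law of $X_t$ has full support in $C(\Lambda;\R^{1+n})$ for every $0<t\le T$.

\begin{proposition}\label{prop:reach}
A system is reachable if $\sigma_I$ is invertible. It is also reachable if $n=1$ and $a\mapsto g(a,i,x)$ is a bijection of $\R$ for all $(i,x)$.
\end{proposition}

The second case covers a noise-free inhibitor that is produced linearly by the activator, as in the simulations of \cite{ABJR}.

One ambiguity cannot be avoided, since the activator does not depend on the units and the baseline in which $I$ is expressed. We call two systems \emph{equivalent} if $n'=n$, $D_A'=D_A$, $\sigma_A'=\sigma_A$, and there are an invertible matrix $C\in\R^{n\times n}$ and $c\in C^2(\Lambda;\R^n)$ such that
\begin{equation}\label{eq:equiv}
\begin{gathered}
D_I'=CD_IC^{-1},\qquad \sigma_I'\sigma_I'^{\top}=C\sigma_I\sigma_I^\top C^\top,\qquad (A_0',I_0')\eqd(A_0,CI_0+c),\\
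f'(a,Ci+c(x),x)=f(a,i,x),\qquad g'(a,Ci+c(x),x)=Cg(a,i,x)-D_I'\Delta c(x).
\end{gathered}
\end{equation}
In this case $(A',I')\eqd(A,CI+c)$. Equivalent systems have the same hidden diffusivities up to their order.

\section{What the noise reveals}\label{sec:noise}

The hidden state acts on the activator through the \emph{reaction curve}
\[
\Phi_t(x):=f(\,\cdot\,,I(t,x),x)\in C(\R).
\]
It gives the reaction rate that would hold at $(t,x)$ for each possible activator level. We call
\[
\Gamma_t(x):=f(\,\cdot\,,I(t,x),x)-f(0,I(t,x),x)
\]
the \emph{shape} of the curve. The space $C(\R)$ carries the topology of locally uniform convergence.

Only one value of the curve enters \eqref{eq:model}, and white noise is added to that value. Nevertheless, the distribution of the entire curve can be recovered, with no further assumption on the system.

\begin{theorem}\label{thm:curves}
Suppose that two systems, possibly with $n\ne n'$, satisfy $A\eqd A'$ on $[0,T]\times\Lambda$. Then $D_A=D_A'$, $\sigma_A=\sigma_A'$, and:
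\begin{enumerate}
\item[(i)] $(A,\Gamma)\eqd(A',\Gamma')$ as processes on $[0,T]\times\Lambda$;
\item[(ii)] $(A|_{[0,t]},\Phi_t)\eqd(A'|_{[0,t]},\Phi_t')$ for every $0\le t\le T$.
\end{enumerate}
\end{theorem}

Let us explain the mechanism. The residual $\partial_tA-D_A\Delta A=f+\sigma_A\xi_A$ is observable. Tilt the law of $A$ exponentially by this residual, in a direction $h(x)$ and during a very short time after $t$. The noise part of the tilt moves $A_t$ to $A_t+h$. The reaction part leaves the weight
\begin{equation}\label{eq:U}
\exp\Big(\sigma_A^{-2}\int_\Lambda U_t(h(x),x)\,dx\Big),\qquad U_t(r,x):=\int_0^r f(A(t,x)+s,I(t,x),x)\,ds.
\end{equation}
Now let $h$ oscillate rapidly between finitely many values. The exponent becomes linear in the proportions with which these values are taken, and varying the proportions gives a Laplace transform. If $h$ has local mean zero, the later evolution is unaffected, so the procedure can be repeated at several times. The mean zero constraint hides the constant part of the curve, which accounts for the difference between (i) and (ii).

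\section{Identification of the hidden equation}\label{sec:ident}

A species with no influence on $A$ cannot be identified, so a condition on $f$ is needed. We consider two alternatives.

\paragraph{Monotone action (M)} There is one hidden species, $f$ and $g$ are smooth with partial derivatives of at most polynomial growth, and $\partial_if$ has no zero.

\paragraph{Separation (S)} The map $(i,x)\mapsto\big(f(\cdot,i,x)-f(0,i,x),\,x\big)$ is a homeomorphism from $\R^n\times\Lambda$ onto its image in $C(\R)\times\Lambda$.

\medskip
Apart from regularity, (M) asks only that the inhibitor inhibits. It allows the additive coupling $f=f_0(a)-i$ of FitzHugh-Nagumo type. Condition (S) allows any $n$ and needs no smoothness. It holds, for instance, if
\[
f(a,i,x)=f_0(a,x)+\sum_{j=1}^nq_j(a)\rho_j(i_j,x),
\]
where $1,q_1,\dots,q_n$ are linearly independent and each $\rho_j$ is continuous and strictly monotone in $i_j$.

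\begin{theorem}\label{thm:main}
Consider two reachable systems which both satisfy (M) or both satisfy (S). Then $A\eqd A'$ on $[0,T]\times\Lambda$ if and only if the systems are equivalent.
\end{theorem}

For $n=1$ the activator therefore determines $D_I$ exactly. It also determines quantities such as the self-activation $\partial_af$, the inhibitor's decay $\partial_ig$ and the feedback gain $\partial_if\,\partial_ag$, at corresponding states. If neither system has kinetics depending on $x$, then $c$ in \eqref{eq:equiv} is constant. All that remains unknown in that case is the unit and the origin of the inhibitor scale.

Under (M), Theorem \ref{thm:curves}(ii) describes the inhibitor at one time only. This leaves open whether two systems with different $D_I$ could have the same conditional law of $I_t$ given the past of $A$. The main work for (M) is to exclude this possibility.

\begin{remark}\label{rem:sharp}
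Theorem \ref{thm:main} fails without noise. If $\sigma_A=\sigma_I=0$ and $(A_*,I_*)$ is a stationary pattern, then it remains one when $D_I$ is replaced by any $D_I'$ and $g$ by $g+(D_I-D_I')\Delta I_*$.

It also fails without space. Consider the stationary solution of
\[
dA=(-pA-I)\,dt+dW_1,\qquad dI=(rA-qI)\,dt+s\,dW_2.
\]
The Gaussian process $A$ has spectral density proportional to
\[
\frac{\omega^2+q^2+s^2}{(pq+r-\omega^2)^2+(p+q)^2\omega^2}.
\]
This is the same for $(p,q,r,s^2)=(2,2,1,6)$ and $(1,3,2,1)$, although no affine change of $I$ alters $p$ or $q$.
\end{remark}

\section{Estimation from local measurements}\label{sec:est}

In contrast to $D_A$, the hidden equation cannot be recovered from one cell in bounded time. Indeed, for deterministic initial values, Girsanov's theorem shows that the law of $A$ and its law for $f=0$ are mutually absolutely continuous. We therefore take a stationary ergodic sequence of recordings $A^{(1)},A^{(2)},\dots$, each distributed as $A$ on $[0,T]\times\Lambda$. These may be independent cells, or consecutive blocks of one stationary mixing recording.

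Following \cite{AR,ABJR}, the data are local measurements
\[
A^{(l)}_\delta(t,x)=\int_\Lambda A^{(l)}(t,y)\,\delta^{-1/2}K\Big(\frac{y-x}{\delta}\Big)dy,\qquad l=1,\dots,N,
\]
for $(t,x)$ in a rectangular grid of $[0,T]\times\Lambda$. The point spread function $K$ is bounded, compactly supported and has integral one. Its shape need not be known. We interpolate the values $\delta^{-1/2}A_\delta^{(l)}$ bilinearly and let $\hat P_N$ be the empirical law of the resulting $N$ paths.

Let $\Theta$ be a set of systems with a common Lipschitz constant. We equip it with the topology of convergence of $(n,D_A,D_I,\sigma_A,\sigma_I)$, locally uniform convergence of $(f,g)$ and weak convergence of the initial law. Write $P_\theta$ for the law of $A$ under $\theta\in\Theta$, and $d_{BL}$ for the bounded Lipschitz distance between laws on $C([0,T]\times\Lambda)$. We choose measurably
\[
\hat\theta_N\in\operatorname*{argmin}_{\theta\in\Theta}d_{BL}(\hat P_N,P_\theta).
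\]

\begin{corollary}\label{cor:est}
Let $\Theta$ be a compact set of reachable systems which all satisfy (M) or all satisfy (S), and let the data be generated by $\theta\in\Theta$. Suppose that $\delta$ and the mesh of the grid tend to zero, at any speed, as $N\to\infty$. Then almost surely every limit point of $\hat\theta_N$ is equivalent to $\theta$. In particular, the estimated number of hidden species is eventually correct, and the ordered estimated diffusivities converge to the true ones.
\end{corollary}

For $n=1$ and $D_I\ne D_A$, Turing's inequality is thus eventually decided correctly.

The set $\Theta$ may be nonparametric. For an example with $n=1$, restrict the four constants to a compact subset of $(0,\infty)$ and the initial values to a compact set. Take all $f,g$ with a fixed bound on their values at the origin and on their Lipschitz constants in $(a,i,x)$. Require that $i\mapsto f(1,i,x)-f(0,i,x)+\rho(i)$ is non-increasing for a fixed strictly increasing $\rho$. This class satisfies (S), and it is compact by the Arzel\`a-Ascoli theorem.

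\section{Application to the Meinhardt model}\label{sec:meinhardt}

The model of \cite{ABJR} has $n=1$ and
\begin{equation}\label{eq:meinhardt}
f(a,i,x)=r_A\frac{\zeta(x)(b_A+a^2)}{(\zeta_I+|i|)(1+\zeta_Aa^2)}-r_Aa,\qquad g(a,i,x)=b_Ia-r_Ii,
\end{equation}
with the extracellular signal $\zeta(x)=1-a_*\cos(2\pi x/L)$. We assume $0\le a_*<1$, $\sigma_I\ge0$, and that the other constants are positive. We also assume $\zeta_Ab_A\ne1$, so that the production term depends on $a$. The calibrated values in \cite{ABJR} satisfy these conditions.

The modulus in \eqref{eq:meinhardt} matters only at negative concentrations. Suppose that $|i|$ is replaced by a strictly increasing Lipschitz function which equals $i$ for $i\ge0$ and stays above $-\zeta_I/2$. Then (S) holds, and Theorem \ref{thm:main} identifies the model among all reachable systems satisfying (S). The model as written can be treated directly by Theorem \ref{thm:curves}.

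\begin{corollary}\label{cor:meinhardt}
Within the family \eqref{eq:meinhardt} with $\min_xI_0(x)>0$ almost surely, the law of $A$ on $[0,T]\times\Lambda$ determines the law of $(A_0,I_0)$ and all eleven parameters
\[
D_A,\ D_I,\ \sigma_A,\ \sigma_I,\ r_A,\ r_I,\ b_A,\ b_I,\ \zeta_A,\ \zeta_I,\ a_*.
\]
On compact subfamilies the estimator $\hat\theta_N$ is strongly consistent for all of them.
\end{corollary}

\section{Discussion}\label{sec:disc}

In \cite{ABJR}, dynamic noise makes the estimation of $D_A$ insensitive to the kinetics and to the inhibitor. We have shown that the same noise makes the kinetics and the inhibitor identifiable. Within our classes, two inequivalent models of a pattern can always be told apart from sufficiently many recordings of the activator.

The results are qualitative. The weights in the proof have large variance, and we obtain no rate of convergence. Minimax rates for $D_I$ and a computationally efficient estimator remain open. The proofs use one space dimension, Lipschitz kinetics and the independence of $\xi_A$ and $\xi_I$. Two-dimensional membranes and multiplicative noise are not covered.

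\appendix
\section{Proofs}\label{app}

We write $\sigma=\sigma_A$, and $\ip\cdot\cdot$ for the inner product of $L^2(\Lambda)$. The real trigonometric orthonormal basis is $(e_j)$, with $-\Delta e_j=k_j^2e_j$. Continuous functions on $\Lambda$ are called profiles. The letters $a,i$ denote profiles as well as their values, and $f(a,i)$ stands for $x\mapsto f(a(x),i(x),x)$. The symbol $\lesssim$ means inequality up to a deterministic constant.

\subsection{Properties of the solution}\label{app:sol}

\paragraph{Mild solution and stability}
Let $S=(S_A,S_I)$ be the heat semigroup with diffusivities $(D_A,D_I)$ and let $F=(f,g)$. For a continuous path $w$, let $X[w]$ be the unique continuous solution of
\[
X[w]_t=w_t+\int_0^tS(t-s)F(X[w]_s)\,ds.
\]
Then $X=X[S(\cdot)X_0+\bar X]$, where the stochastic convolution $\bar X$ is a H\"older continuous Gaussian field \cite{DPZ}. Gronwall's lemma gives
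\begin{equation}\label{eq:gronwall}
\sup_{s\le t}\big\lVert (X[w]-w)_s-(X[\hat w]-\hat w)_s\big\rVert_\infty\lesssim\int_0^t\norm{w_s-\hat w_s}_\infty\,ds.
\end{equation}
By Fernique's theorem, $M:=1+\sup_{t\le T}\norm{X_t}_\infty$ has all exponential moments. Since $S(t):L^2\to C$ is compact for $t>0$, uniformly bounded profiles $h_m$ satisfy
\begin{equation}\label{eq:weak}
h_m\to0\text{ weakly in }L^2\ \Longrightarrow\ \norm{S(t)h_m}_\infty\to0\ \ (t>0),\qquad\int_0^T\norm{S(t)h_m}_\infty\,dt\to0.
\end{equation}

\paragraph{Regularity}
Put $\tilde X=X-\bar X$ and fix $t_0>0$. For $s,t\ge t_0$, the usual heat kernel bounds give $\norm{\tilde X_t}_{C^1}\lesssim M$ and $\norm{\tilde X_t-\tilde X_s}_\infty\lesssim M|t-s|^{1/2}$. Small increments of $X$ are therefore governed by $\bar X$. For $n=1$, summing over the Fourier modes of $\bar X$ gives the standard formula
\begin{equation}\label{eq:temporal}
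\lim_{s\downarrow0}s^{-1/2}\,\E\big(I(t+s,x)-I(t,x)\big)^2=\sigma_I^2(\pi D_I)^{-1/2},\qquad 0<t<T.
\end{equation}
If (M) holds and $\sigma_I=0$, then $g(X_t)$ is H\"older continuous in space for $t>0$. As in \cite[Theorem 1]{ABJR}, $I$ is then a classical solution for $t>0$, and $\sup_{t\ge t_0}\norm{I_t}_{C^{2+1/4}}$ has all moments.

For profiles $u,v,\chi$ and $0<\eta\le1$ define the spatial covariation
\[
[u,v]^\chi_\eta=\frac1\eta\int_\Lambda\chi(x)\big(u(x+\eta)-u(x)\big)\big(v(x+\eta)-v(x)\big)dx.
\]

\begin{lemma}\label{lem:cov}
Let $Z=\bar Z+\tilde Z$ be an $\R^N$-valued field. Suppose that $\bar Z$ is the stochastic convolution with diffusivities $d_1,\dots,d_N>0$ and noise covariance matrix $Q$, and that $\sup_{t\ge t_0}\norm{\tilde Z_t}_{C^1}$ has all moments. Put $\Sigma_{pq}=Q_{pq}/(d_p+d_q)$. Then for $t\ge t_0$ and $u,v\in C^1(\R^N\times\Lambda)$,
\[
[u(Z_t),v(Z_t)]_\eta^\chi\longrightarrow\int_\Lambda\chi\,\big(\nabla_zu^\top\Sigma\,\nabla_zv\big)(Z_t)\,dx\qquad(\eta\to0)
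\]
in probability. If the first derivatives of $u,v$ grow at most polynomially, the left side is bounded in every $L^p(\Omega)$, uniformly in $\eta$ and $t\in[t_0,T]$.
\end{lemma}

\begin{proof}
For $k_j\neq0$, the coefficient $\ip{\bar Z_t}{e_j}$ has covariances $\Sigma_{pq}k_j^{-2}(1-e^{-(d_p+d_q)k_j^2t})$. Adding the heat flow of an independent stationary initial value, which is smooth, turns these into $\Sigma_{pq}k_j^{-2}$. Hence $Z_t$ is the sum of a Brownian bridge with covariance matrix $\Sigma$ and a field whose $C^1$ norm has bounded moments. Consequently the measures
\[
\eta^{-1}\big(Z_t^p(x+\eta)-Z^p_t(x)\big)\big(Z_t^q(x+\eta)-Z^q_t(x)\big)\,dx
\]
converge weakly in probability to $\Sigma_{pq}\,dx$, and their total variations are bounded in every $L^p(\Omega)$. The mean value theorem gives both claims.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:reach}]
Condition on $X_0$ and work on $[0,t]$. The Cameron-Martin space of a non-degenerate stochastic convolution contains all smooth paths that vanish at time zero. Its support thus consists of all continuous paths that vanish at time zero.

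Every continuous path starting in $X_0$ equals $X[S(\cdot)X_0+w]$ for such a $w$. By \eqref{eq:gronwall}, this settles the case of invertible $\sigma_I$.

Now let $n=1$ and $\sigma_I=0$. The same argument shows that the support of $X$ contains all pairs $(a,I[a])$, where $a$ is a continuous path starting in $A_0$ and $I[a]$ solves the inhibitor equation with input $a$. Fix a target $(a^*,i^*)$ with $i^*$ smooth. The path
\[
i_s=S_I(s)I_0+\tfrac st\big(i^*-S_I(t)I_0\big)
\]
solves the heat equation with a continuous forcing $q$. By assumption $g(a,i)=q$ has a continuous solution $a$, and then $I[a]=i$. Modify $a$ boundedly on two short time intervals so that it starts in $A_0$ and ends in $a^*$. By Gronwall's lemma this changes $I[a]$ arbitrarily little.
\end{proof}

\subsection{Recovery of the reaction curves}\label{app:curves}

\begin{proof}[Proof of Theorem \ref{thm:curves}]
The quadratic variation of $t\mapsto\ip{A_t}1$ is $\sigma^2Lt$, and $[A_T,A_T]^1_\eta\to\sigma^2L/(2D_A)$ by Lemma \ref{lem:cov}. So $\sigma$ and $D_A$ agree. For smooth $h$,
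\[
Y_t(h):=\ip{A_t-A_0}h-D_A\int_0^t\ip{A_s}{\Delta h}ds=\int_0^t\ip{f(X_s)}h\,ds+\sigma W_t(h)
\]
is therefore the same functional of the activator in both systems. Here $W$ is the cylindrical Wiener process of $\xi_A$.

\emph{Step 1: pulses.} Fix $0\le t_1<\dots<t_J<T$, and let $2\tau$ be the smallest gap between the points $t_1,\dots,t_J,T$. For smooth $h_1,\dots,h_J$ and $0<\varepsilon<\tau$ define the observable weight
\[
\mathcal E=\exp\Big(\frac1{\sigma^2\varepsilon}\sum_{j=1}^J\Big(Y_{t_j+\varepsilon}(h_j)-Y_{t_j}(h_j)-\tfrac12\ip{h_j}{h_j}\Big)\Big).
\]
Put
\[
u_s=\frac1\varepsilon\sum_jh_j\mathbf 1_{[t_j,t_j+\varepsilon]}(s),\qquad v_t=\int_0^tS_A(t-s)u_s\,ds,\qquad X^u=X[S(\cdot)X_0+\bar X+(v,0)].
\]
The weight $\mathcal E$ is the product of $\exp(\sigma^{-2}\int\ip{u_s}{f(X_s)}ds)$ and the Cameron-Martin density which shifts $\sigma\xi_A$ by $u$. Hence, for functionals $G$ of at most polynomial growth,
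\begin{equation}\label{eq:CM}
\E[G(X)\mathcal E]=\E\Big[G(X^u)\exp\Big(\sigma^{-2}\int_0^T\ip{u_s}{f(X^u_s)}\,ds\Big)\Big].
\end{equation}
We have
\begin{equation}\label{eq:v1}
\sup_t\norm{v_t}_\infty\le\sum_j\norm{h_j}_\infty,\qquad\int_0^T\norm{v_t}_\infty dt\le\sum_j\int_0^T\norm{S_A(t)h_j}_\infty dt,
\end{equation}
and, for $t_j\le t\le t_j+\varepsilon$,
\begin{equation}\label{eq:v2}
\Big\lVert v_t-\frac{t-t_j}\varepsilon h_j\Big\rVert_\infty\le\varepsilon D_A\norm{\Delta h_j}_\infty+\sum_{l<j}\norm{S_A(\tau)h_l}_\infty.
\end{equation}
As long as the $h_j$ stay uniformly bounded, the exponent in \eqref{eq:CM} is bounded by a constant times $M$. This justifies dominated convergence below.

\emph{Step 2: oscillations.} Take $p_j\in C^\infty(\Lambda^2)$, $h_j(x)=p_j(x,mx)$ and $\varepsilon=m^{-3}$, and let the integer $m$ tend to infinity. Then $\varepsilon\norm{\Delta h_j}_\infty\to0$. We consider two situations:
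\begin{enumerate}
\item[(I)] $\int_\Lambda p_j(x,y)\,dy=0$ for all $j,x$, and $G$ is a bounded continuous function of $A\in L^2([0,T]\times\Lambda)$;
\item[(II)] $J=1$, $p_1$ is arbitrary, and $G$ is a bounded measurable function of $A|_{[0,t_1]}$.
\end{enumerate}
In (I), the $h_j$ tend to zero weakly. By \eqref{eq:gronwall}, \eqref{eq:weak} and \eqref{eq:v1}, we have $X^u-X-(v,0)\to0$ uniformly and $A^u\to A$ in $L^2$. In (II), $X^u=X$ on $[0,t_1]$, and \eqref{eq:gronwall} gives $X^u-X-(v,0)=O(\varepsilon)$ on $[t_1,t_1+\varepsilon]$.

In both situations the right side of \eqref{eq:v2} tends to zero. By the continuity of $X$, with $U$ from \eqref{eq:U},
\begin{equation}\label{eq:exponent}
\int_0^T\ip{u_s}{f(X^u_s)}\,ds-\sum_j\int_\Lambda U_{t_j}(h_j(x),x)\,dx\to0\qquad\text{almost surely}.
\end{equation}
Averaging over the fast variable $y=mx$, we find that \eqref{eq:CM} converges to
\begin{equation}\label{eq:laplace}
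\E\Big[G(A)\exp\Big(\frac1{\sigma^2L}\sum_j\int_{\Lambda^2}U_{t_j}(p_j(x,y),x)\,dx\,dy\Big)\Big].
\end{equation}
The left side of \eqref{eq:CM} depends only on the law of $A$. Thus \eqref{eq:laplace} has the same value for both systems. This extends to bounded measurable $p_j$, because mollification on $\Lambda^2$ preserves both the bound and the constraint in (I).

\emph{Step 3: Laplace transforms.} Write $U_t(r,x)=r\bar U_t(r,x)$, where
\[
\bar U_t(r,x)=\int_0^1f(A(t,x)+sr,I(t,x),x)\,ds
\]
is jointly continuous. For $l$ in a finite set, choose an index $j(l)$, an arc $B_l\subset\Lambda$ and numbers $r_l,s_l>0$. For all sufficiently small $z_l\ge0$ there are pairwise disjoint sets $E_l^+,E_l^-\subset\Lambda$ of lengths $Lz_l/r_l$ and $Lz_l/s_l$. The functions
\[
p_j(x,y)=\sum_{l:\,j(l)=j}\mathbf 1_{B_l}(x)\big(r_l\mathbf 1_{E_l^+}(y)-s_l\mathbf 1_{E_l^-}(y)\big)
\]
satisfy the constraint in (I). Since $U_t(0,x)=0$, the expression \eqref{eq:laplace} becomes
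\[
\E\Big[G(A)\exp\Big(\sigma^{-2}\sum_lz_l\Xi_l\Big)\Big],\qquad \Xi_l=\int_{B_l}\big(\bar U_{t_{j(l)}}(r_l,x)-\bar U_{t_{j(l)}}(-s_l,x)\big)dx.
\]
For $G\ge0$ this is the Laplace transform of the finite measure $\E[G(A);\Xi\in\cdot\,]$ on a set with non-empty interior, so it determines that measure. Hence $(A,\Xi)$ has the same law in both systems.

Shrink the arcs to points, and let either $s_l$ or $r_l$ tend to zero. It follows that $A$ and the continuous random function $\bar U_t(r,x)-\bar U_t(0,x)$, $r\in\R$, have the same joint law in both systems. Multiplying this function by $r$ and differentiating in $r$ gives
\[
f(A(t,x)+r,I(t,x),x)-f(A(t,x),I(t,x),x).
\]
The difference of its values at $r=a-A(t,x)$ and $r=-A(t,x)$ is $\Gamma_t(x)(a)$. This proves (i).

For (ii), use (II) with $p_1=\sum_lr_l\mathbf 1_{B_l}(x)\mathbf 1_{E_l}(y)$, where $r_l\in\R$ and the $E_l$ are disjoint of lengths $Lz_l$. The same argument identifies the law of $(A|_{[0,t]},U_t)$ for $t<T$, and $\Phi_t(x)(a)=\partial_rU_t(a-A(t,x),x)$. The case $t=T$ follows by continuity.
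\end{proof}

We also need an infinitesimal version of a single pulse. Let $\cN$ be the linear space of functions $H(a,i)$ of the profiles such that $H(X_t)$ has all moments and
\[
\E\big[H(X_t)\,\big|\,A|_{[0,t]}\big]=0\qquad\text{for all }0<t<T.
\]
It is stable under multiplication by functions of $a$ of polynomial growth. We write $\partial^a_h$ for the derivative in $a$ in direction $h$.

\begin{lemma}\label{lem:pulse}
Let $H\in\cN$ and $h\in C^\infty(\Lambda)$. If $H$ and $\partial_h^aH$ are continuous and of polynomial growth on $C\times C$, then
\[
\sigma^2\partial_h^aH+\ip fh\,H\in\cN.
\]
If (M) holds and $\sigma_I=0$, the space $C\times C$ may be replaced by $C\times C^2$.
\end{lemma}

\begin{proof}
Use one pulse $h$ at time $t$, and let $G$ be a bounded function of $A|_{[0,t]}$. As $G\mathcal E$ is a function of $A|_{[0,t+\varepsilon]}$, we have $\E[G\,H(X_{t+\varepsilon})\mathcal E]=0$. For $\varepsilon\to0$, \eqref{eq:gronwall} and \eqref{eq:v2} give \eqref{eq:exponent} and the uniform convergence $X^u_{t+\varepsilon}\to(A_t+h,I_t)$.

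In the second case, $v$ is bounded in $C^1(\Lambda)$. The $C^{2+1/4}$ bound of Section \ref{app:sol} therefore holds for $I^u$ uniformly in $\varepsilon$, and the convergence takes place in $C\times C^2$.

In either case \eqref{eq:CM} yields
\[
\E\Big[G\,H(A_t+h,I_t)\exp\Big(\sigma^{-2}\int_\Lambda U_t(h(x),x)\,dx\Big)\Big]=0.
\]
Replace $h$ by $sh$ and differentiate at $s=0$.
\end{proof}

\subsection{Results on identification}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Equivalent systems have the same activator law. Conversely, let $A\eqd A'$. Under (S) the claim follows from Theorem \ref{thm:curves}(i) and Proposition \ref{prop:rigid} below, with $\pi(i,x)=f(\cdot,i,x)-f(0,i,x)$.

Assume (M). By Theorem \ref{thm:curves}(ii) and reachability, the open intervals $f(0,\R,x)$ and $f'(0,\R,x)$ have the same closure, so they coincide. The equation $f'(0,\psi(i,x),x)=f(0,i,x)$ thus defines a smooth function $\psi$, and each $\psi(\cdot,x)$ is a diffeomorphism of $\R$. Using Theorem \ref{thm:curves}(ii) and reachability once more, we obtain
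\begin{equation}\label{eq:psi}
f'(a,\psi(i,x),x)=f(a,i,x),\qquad (A|_{[0,t]},\psi(I_t))\eqd(A'|_{[0,t]},I_t')\quad(0\le t\le T).
\end{equation}
Put $\kappa=\sigma_I^2/(2D_I)$ and $\kappa'=\sigma_I'^2/(2D_I')$. Lemma \ref{lem:cov}, applied to $\psi(I_T)\eqd I_T'$, shows that for every profile $\chi$
\[
\kappa\int_\Lambda\chi\,\partial_i\psi(I_T)^2\,dx=\kappa'\int_\Lambda\chi\,dx\qquad\text{almost surely}.
\]
By reachability, $\kappa(\partial_i\psi)^2\equiv\kappa'$.

If $\kappa>0$, it follows that $\psi(i,x)=Ci+c(x)$ with a constant $C\ne0$ and a smooth $c$. Replace the second system by the equivalent one for $(I'-c)/C$. It is again reachable and satisfies (M), and now $\psi(i,x)=i$, $f'=f$ and $\kappa'=\kappa$. Proposition \ref{prop:noisy} below gives $D_I=D_I'$ and $g=g'$. Hence also $\sigma_I^2=\sigma_I'^2$, and the initial laws agree by \eqref{eq:psi}.

If $\kappa=0$, then $\sigma_I=\sigma_I'=0$. Proposition \ref{prop:noisefree} below and \eqref{eq:psi} give $(A,\Phi)\eqd(A',\Phi')$. Proposition \ref{prop:rigid} applies with $\pi(i,x)=f(\cdot,i,x)$.
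\end{proof}

\paragraph{Only affine changes of variables are possible}

\begin{proposition}\label{prop:rigid}
Consider two reachable systems. Let $\pi:\R^n\times\Lambda\to C(\R)$ be such that $(i,x)\mapsto(\pi(i,x),x)$ is a homeomorphism onto its image $\mathcal M$, and let $\pi'$, $\mathcal M'$ be of the same kind with $n'$ in place of $n$. If $(A,\pi(I))\eqd(A',\pi'(I'))$ on $[0,T]\times\Lambda$, then the systems are equivalent.
\end{proposition}

\begin{proof}
\emph{Step 1: conjugacy.} Let $\cO$ be the set of profiles $i$ for which there is a profile $\Psi i$ with $\pi'(\Psi i)=\pi(i)$. The profile $\Psi i$ is unique. The map $i'\mapsto\pi'(i')$ on profiles is a continuous injection between Polish spaces, so it has a Borel image and a Borel inverse. Hence $I_t\in\cO$ almost surely, and $\cO$ is dense by reachability.

It follows that $\mathcal M$ lies in the closure of $\mathcal M'$. Being locally compact, $\mathcal M'$ is open in its closure. Therefore $O=\{(i,x):(\pi(i,x),x)\in\mathcal M'\}$ is open. The set $\cO$ consists of the profiles with graph in $O$ and is open as well. Moreover, $(\Psi i)(x)=\psi(i(x),x)$ for a continuous function $\psi$ on $O$.

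Let superscripts denote deterministic initial values. The Markov property at time $T/2$ gives, for $0\le s\le T/2$,
\begin{equation}\label{eq:conj}
\big(A_s^{a,i},\pi(I_s^{a,i})\big)\eqd\big(A_s'^{\,a,\Psi i},\pi'(I_s'^{\,a,\Psi i})\big)
\end{equation}
for almost every $(a,i)$ with respect to the law of $X_{T/2}$. Both laws are weakly continuous in $(a,i)$ by \eqref{eq:gronwall}. By reachability, \eqref{eq:conj} holds for all $a$ and all $i\in\cO$.

\emph{Step 2: $\Psi$ is affine.} Let $i_1,i_2$ lie in a ball contained in $\cO$. Choose continuous $\chi_m:\Lambda\to[0,1]$ which converge weakly to $1/2$ and take values in $\{0,1\}$ outside sets of length tending to zero. The profiles $i^m=\chi_mi_1+(1-\chi_m)i_2$ lie in the same ball, and their graphs lie in a compact subset of $O$. Boundedly and weakly,
\[
i^m\to\bar\imath:=\tfrac12(i_1+i_2),\qquad \Psi i^m\to\bar\jmath:=\tfrac12(\Psi i_1+\Psi i_2).
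\]
By \eqref{eq:gronwall} and \eqref{eq:weak}, the corresponding solutions converge uniformly at each time $s>0$. Thus \eqref{eq:conj} gives $\pi(I_s^{a,\bar\imath})\eqd\pi'(I_s'^{\,a,\bar\jmath})$. Letting $s\to0$, we find $\Psi\bar\imath=\bar\jmath$.

So $\Psi$ is continuous and preserves midpoints, and hence is affine on the ball. As it acts pointwise, $\Psi i=Ci+c$ there, with continuous functions $C:\Lambda\to\R^{n'\times n}$ and $c:\Lambda\to\R^{n'}$.

Consider the non-empty open set of profiles near which $\Psi$ is defined and equals this affine map. A profile $i$ in its closure satisfies $\pi(i)=\pi'(Ci+c)$, so it belongs to $\cO$. Then $\Psi$ is affine on a ball around $i$ and agrees with our affine map on an open subset of that ball, hence on the whole ball. The set is therefore also closed, and $\Psi i=Ci+c$ for all profiles. Exchanging the two systems shows that $\Psi$ is bijective. Thus $n=n'$ and every $C(x)$ is invertible.

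\emph{Step 3: the coefficients.} Now \eqref{eq:conj} reads
\begin{equation}\label{eq:conj2}
(A_s^{a,i},CI_s^{a,i}+c)\eqd(A_s'^{\,a,Ci+c},I_s'^{\,a,Ci+c}).
\end{equation}
By \eqref{eq:gronwall}, $\norm{I_s^{a,i}-I_s^{a,0}-S_I(s)i}_\infty\lesssim s\norm i_\infty$, and similarly in the second system. Taking expectations in \eqref{eq:conj2} gives
\[
\norm{CS_I(s)i-S_I'(s)(Ci)}_\infty\lesssim s\norm i_\infty.
\]
Divide by $s$ and let $s\to0$ in the sense of distributions. For smooth $i$ this yields
\[
\norm{CD_I\Delta i-D_I'\Delta(Ci)}_{L^\infty}\lesssim\norm i_\infty.
\]
Constant profiles show that $\Delta C\in L^\infty$. Constant vectors times complex exponentials of frequency $k$ then show that $k^2(CD_I-D_I'C)$ and $kD_I'\partial_xC$ are bounded in $k$. So $C$ is constant and $CD_I=D_I'C$.

We know from Theorem \ref{thm:curves} that $D_A=D_A'$ and $\sigma_A=\sigma_A'$. Test \eqref{eq:conj2} against smooth functions, take expectations and differentiate at $s=0$. This gives
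\[
f(a,i)=f'(a,Ci+c),\qquad Cg(a,i)=D_I'\Delta c+g'(a,Ci+c)
\]
as distributions. In particular $c\in C^2$. The covariance matrix of $\ip{I_s^{a,i}}1$ is $sL\sigma_I\sigma_I^\top+o(s)$, which gives the relation between $\sigma_I$ and $\sigma_I'$. Finally, the hypothesis at time zero gives the relation between the initial laws. This proves \eqref{eq:equiv}.
\end{proof}

\paragraph{One inhibitor with noise}
We call a function of profiles \emph{elementary} if it is a smooth function of finitely many Fourier coefficients, with all derivatives of polynomial growth. If an integrable function $H(X_t)$ is orthogonal to all products of bounded elementary functions of $A_t$ and of $I_t$, then $H(X_t)=0$ almost surely. If in addition $H$ is continuous on $C\times C$, the system is reachable and $t>0$, then $H\equiv0$. We use this repeatedly. The $L^2$ gradient in $i$ is denoted by $\nabla$, and $\partial_h=\ip h\nabla$.

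\begin{proposition}\label{prop:noisy}
Let two reachable systems satisfy (M), $f=f'$ and $\kappa=\kappa'>0$. If $(A|_{[0,t]},I_t)\eqd(A'|_{[0,t]},I_t')$ for all $t\le T$, then $D_I=D_I'$ and $g=g'$.
\end{proposition}

\begin{proof}
For $\lambda>0$ let $B$ solve
\[
\partial_tB=\lambda\Delta B+f(X)+\sigma\xi_A,\qquad B_0=0.
\]
Since $\ip{B_t}{e_j}=\int_0^te^{-\lambda k_j^2(t-s)}dY_s(e_j)$, the profile $B_t$ is the same function of $A|_{[0,t]}$ in both systems. Lemma \ref{lem:cov} applies to $Z=(A,B,I)$ with
\begin{equation}\label{eq:Sigma}
\Sigma_{II}=\kappa,\qquad\Sigma_{AB}=\frac{\sigma^2}{D_A+\lambda},\qquad\Sigma_{AI}=\Sigma_{BI}=0.
\end{equation}
On elementary functions $\varphi(a,b,i)$ the generator of $Z$ is
\[
\cG=\cG_{\rm obs}+D_I\big(\kappa\operatorname{Tr}\nabla^2+\ip{\Delta i}\nabla\big)+\ip g\nabla.
\]
Here $\cG_{\rm obs}$ differentiates only in $(a,b)$ and is common to both systems. For $0<s<t\le T$ and a bounded function $G$ of $A|_{[0,s]}$, It\^o's formula gives
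\begin{equation}\label{eq:dynkin}
\E\big[G\,(\varphi(Z_t)-\varphi(Z_s))\big]=\int_s^t\E\big[G\,\cG\varphi(Z_r)\big]dr.
\end{equation}
The corresponding identity for the second system involves only the laws of $(A'|_{[0,r]},I_r')$. By hypothesis, \eqref{eq:dynkin} therefore also holds with $\cG'$ in place of $\cG$, \emph{for the same process $Z$}. Subtracting, dividing by $t-s$ and letting $t\downarrow s$, we get $(\cG-\cG')\varphi\in\cN$ for elementary $\varphi(i)$.

Suppose first that $D_I=D_I'$, so that $\ip{g-g'}{\nabla\varphi}\in\cN$. Take $\varphi(i)=\int_0^{\ip ih}\omega(r)\,dr$ with $\omega\in C_c^\infty(\R)$, and let $h$ run through the Fej\'er kernels centred at $x$. In the limit,
\[
\E\big[G\,(g-g')(X(s,x),x)\,\omega(I(s,x))\big]=0.
\]
Taking for $G$ functions of $A(s,x)$ and using reachability, we obtain $g=g'$.

It remains to exclude $D_I\ne D_I'$. In that case there are unique functions $g_0,\gamma$ with $g=g_0+D_I\gamma$ and $g'=g_0+D_I'\gamma$. Put
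\[
\cG_0=\cG_{\rm obs}+\ip{g_0}\nabla,\qquad\cL=\kappa\operatorname{Tr}\nabla^2+\ip{\Delta i+\gamma}\nabla.
\]
Then $\cL\varphi\in\cN$ for elementary $\varphi(i)$. By taking affine combinations, \eqref{eq:dynkin} holds for the operator $\cG_0+d\cL$ with \emph{every real} $d$. We shall choose $d$ so that the Laplacians cancel.

\emph{Step 1: $g_0$ does not depend on $i$.} Take $d=0$ and $\varphi=\omega\,[i,i]_\eta^\chi$ with $\omega(a,i)$ elementary. This is allowed: $\cG_0$ is of first order in $i$ and contains no $\Delta i$, so we may replace $i$ in the bracket by its Fej\'er means and pass to the limit. We have
\[
\cG_0\varphi=[i,i]^\chi_\eta\,\cG_0\omega+2\omega\,[i,g_0]^\chi_\eta.
\]
Let $\eta\to0$ in \eqref{eq:dynkin} with $G=1$. By Lemma \ref{lem:cov}, $[I_r,I_r]_\eta^\chi$ tends to the constant $\kappa\int\chi$. The terms containing this constant cancel by \eqref{eq:dynkin} for $\omega$. By \eqref{eq:Sigma}, what remains is
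\[
2\kappa\int_s^t\E\Big[\omega(X_r)\int_\Lambda\chi\,\partial_ig_0(X_r)\,dx\Big]dr=0.
\]
As $s,t,\omega,\chi$ are arbitrary, $\partial_ig_0\equiv0$.

\emph{Step 2: $f$ is affine in $i$.} Take $d=-\lambda$ and $\varphi=\omega\,\ip b{e_j}\ip i{e_j}$, where $e_j$ is not among the modes on which the elementary function $\omega(a,i)$ depends. There are no second order cross terms, and the two terms containing $k_j^2$ cancel. Thus
\[
(\cG_0-\lambda\cL)\varphi=\ip b{e_j}\ip i{e_j}\,(\cG_0-\lambda\cL)\omega+\omega\,\big(\ip f{e_j}\ip i{e_j}+\ip b{e_j}\ip{g_0-\lambda\gamma}{e_j}\big).
\]
Multiply \eqref{eq:dynkin}, with $G=1$, by $4\eta^{-1}\sin^2(k_j\eta/2)$ and sum over these $j$. By Parseval's identity the sums are the covariations $[b,i]_\eta^1$, $[f,i]^1_\eta$ and $[b,g_0-\lambda\gamma]_\eta^1$, up to finitely many terms of order $\eta$. Let $\eta\to0$. By \eqref{eq:Sigma} the first covariation vanishes in the limit, and we obtain
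\[
\int_s^t\E\Big[\omega(X_r)\int_\Lambda\Big(\kappa\,\partial_if+\frac{\sigma^2}{D_A+\lambda}\partial_a(g_0-\lambda\gamma)\Big)(X_r)\,dx\Big]dr=0.
\]
So the inner integral vanishes for all profiles $(a,i)$ and all $\lambda>0$. Multiply it by $D_A+\lambda$ and compare coefficients of $\lambda$. The two functions
\begin{equation}\label{eq:two}
\kappa\,\partial_if-\sigma^2\partial_a\gamma,\qquad \kappa D_A\,\partial_if+\sigma^2\partial_ag_0
\end{equation}
have integral zero along every pair of profiles. Varying the profiles near one point shows that both functions depend on $x$ only. By Step 1 and the second function, $\partial_if=\mu(a,x)$ does not depend on $i$.

\emph{Step 3: $\mu$ does not depend on $a$.} Suppose that $\mu(a,x)\ne\mu(0,x)$ for some $(a,x)$. Then $\Gamma_t(x)(a)$ is an invertible affine function of $I(t,x)$, and this function is the same in both systems. By Theorem \ref{thm:curves}(i), $I(\cdot,x)\eqd I'(\cdot,x)$. The limit in \eqref{eq:temporal} equals $2\kappa\sqrt{D_I/\pi}$, so $D_I=D_I'$, contrary to our assumption.

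Returning to \eqref{eq:two}, we have therefore reached the form
\[
f=f_0(a,x)+\mu(x)\,i,\qquad g_0=\alpha(x)\,a+\alpha_0(x),\qquad\gamma=\beta(x)\,a+\gamma_0(i,x),
\]
with smooth coefficients. The function $\mu$ has no zero and $\sigma^2\int\beta=\kappa\int\mu$. Hence $\beta\not\equiv0$.

\emph{Step 4: contradiction.} Let $h$ be a trigonometric polynomial, let $\varphi(i)$ be elementary, and put $\ell=\ip i{\Delta h}+\ip\gamma h$. Apply Lemma \ref{lem:pulse} to $\cL\varphi$ in direction $h/\mu$, and subtract $\ip{f_0(a)}{h/\mu}\cL\varphi\in\cN$. This gives
\[
\sigma^2\partial_{\beta h/\mu}\varphi+\ip ih\,\cL\varphi\in\cN.
\]
On the other hand,
\[
\cL\big(\ip ih\varphi\big)=\ip ih\,\cL\varphi+2\kappa\,\partial_h\varphi+\ell\varphi\in\cN.
\]
With $\tilde h=(2\kappa-\sigma^2\beta/\mu)h$, the difference is
\[
H_\varphi:=\partial_{\tilde h}\varphi+\ell\varphi\in\cN.
\]
The function $H_\varphi$ is affine in $a$ and depends on $a$ only through $\ip a{\beta h}$, with $\beta h$ smooth. Approximation by Fej\'er means thus extends \eqref{eq:dynkin} for $\cG_0$ to $H_\varphi$. Its left side vanishes for $t<T$, so $\cG_0H_\varphi\in\cN$. A direct computation gives
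\begin{gather*}
\cG_0H_\varphi=\sum_j\ip{g_0}{e_j}H_{\partial_{e_j}\varphi}+\varphi R,\\
R=D_A\ip a{\Delta(\beta h)}+\ip f{\beta h}+\ip{g_0}{\Delta h}+\ip{g_0\,\partial_i\gamma_0}h.
\end{gather*}
The sum is finite and belongs to $\cN$, because $g_0$ does not depend on $i$. Hence $\varphi R\in\cN$ for all $\varphi$, and $R\equiv0$. Since $h$ is arbitrary, all smooth profiles $(a,i)$ satisfy pointwise
\[
\beta\,\big(D_A\Delta a+f(a,i)\big)+\Delta(\alpha a+\alpha_0)+(\alpha a+\alpha_0)\,\partial_i\gamma_0(i)=0.
\]
The coefficient of $\Delta a$ gives $\alpha=-D_A\beta$. Pick $x$ with $\beta(x)\ne0$ and take the constant profile $a=-\alpha_0(x)/\alpha(x)$. At $x$ the last term vanishes, so $f(a,i,x)$ does not depend on $i$. This contradicts (M).
\end{proof}

\paragraph{One inhibitor without noise}
The inhibitor need not be a function of the observed past even if $\sigma_I=0$, because its initial value may be random.

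\begin{proposition}\label{prop:noisefree}
Let two systems satisfy (M) and $\sigma_I=\sigma_I'=0$. Suppose that \eqref{eq:psi} holds for a smooth $\psi$ such that each $\psi(\cdot,x)$ is a diffeomorphism of $\R$. Then $(A,\psi(I))\eqd(A',I')$ on $[0,T]\times\Lambda$.
\end{proposition}

\begin{proof}
Define $J$ by $\psi(J)=I'$. For $t>0$, the processes $I$ and $J$ are classical solutions of $\partial_tI=V(A,I)$ and $\partial_tJ=V'(A',J)$, where
\[
V(a,i)=D_I\Delta i+g(a,i),\qquad V'(a,i)=\frac{D_I'\Delta(\psi(i))+g'(a,\psi(i))}{\partial_i\psi(i)}.
\]
Put $v=V-V'$. Then $\partial^a_hv=v_ah$, where $v_a$ is a continuous function of $(a(x),i(x),x)$.

We use test functions $\varphi(a,i)=\varrho(\norm i_{H^1}^2)\,\omega(a,i)$ with $\varrho\in C_c^\infty(\R)$. Here $\omega$ is an elementary function of $i$, possibly multiplied by $\ip{f(a,i)}h$. The cut-off bounds $\norm i_\infty$. So whatever the growth of $\psi$, all functions below are continuous and of polynomial growth on $C\times C^2$.

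For a bounded function $G$ of $A|_{[0,s]}$ and $0<s<t$, the chain rule gives
\[
\E\big[G\,(\varphi(A_s,I_t)-\varphi(A_s,I_s))\big]=\int_s^t\E\big[G\,\ip{V(X_r)}{\nabla\varphi(A_s,I_r)}\big]dr.
\]
The same computation for $J$, combined with \eqref{eq:psi}, gives this identity with $V'$ in place of $V$. Subtracting and letting $t\downarrow s$ shows $\ip v{\nabla\varphi}\in\cN$.

Let $\varphi$ depend on $i$ only, and let $h$ be smooth. Apply Lemma \ref{lem:pulse} to $\ip v{\nabla\varphi}$ and subtract $\ip v{\nabla(\ip fh\varphi)}\in\cN$. We obtain
\begin{equation}\label{eq:ibp}
\sigma^2\ip{v_ah}{\nabla\varphi}-\varphi\,\ip v{h\,\partial_if}\in\cN.
\end{equation}
Write $c_k(x)=\cos(2\pi kx/L)$. In \eqref{eq:ibp}, replace $h$ by $\chi c_k$ with $\chi$ smooth, and $\varphi$ by $\varphi\,\ip i{c_k}$. This gives
\[
\sigma^2\varphi\,\ip{v_a\chi}{c_k^2}+\ip i{c_k}\big(\sigma^2\ip{v_a\chi c_k}{\nabla\varphi}-\varphi\,\ip v{\chi c_k\,\partial_if}\big)\in\cN.
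\]
As $k\to\infty$ we have $\ip i{c_k}\to0$, while the bracket is dominated uniformly in $k$. Hence $\varphi\,\ip{v_a}\chi\in\cN$ for all $\varphi$ and $\chi$, and so $v_a(X_t)=0$ almost surely.

Now \eqref{eq:ibp} says that $\varphi\,\ip v{h\,\partial_if}\in\cN$ for all $\varphi$ and $h$. Since $\partial_if$ has no zero, $v(X_t)=0$ almost surely. By continuity this holds for all $0<t<T$ simultaneously. Thus $\partial_tI=V'(A,I)$, and $(A,\psi(I))$ solves the second system. It has the correct initial law by \eqref{eq:psi}, and the claim follows from uniqueness.
\end{proof}

\subsection{Results on estimation and on the Meinhardt model}

\begin{proof}[Proof of Corollary \ref{cor:est}]
We first check that $\theta\mapsto P_\theta$ is continuous. Let $\theta_m\to\theta$. Use the same noise for all systems, and realise the initial values so that they converge almost surely. The stochastic convolutions converge pointwise in $L^2(\Omega)$ and satisfy uniform Kolmogorov bounds, so they converge uniformly in probability. In the mild equations write
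\[
S_mF_m(X^m)-SF(X)=S_m\big(F_m(X^m)-F_m(X)\big)+\big(S_mF_m(X)-SF(X)\big).
\]
The last term tends to zero uniformly. Gronwall's lemma with the common Lipschitz constant gives $X^m\to X$ uniformly in probability. This proves continuity, and with it the existence of a measurable minimiser $\hat\theta_N$.

By the ergodic theorem, the empirical law $P_N$ of $A^{(1)},\dots,A^{(N)}$ converges weakly to $P_\theta$ almost surely. Let $w(A,r)$ be the modulus of continuity of a path. For fixed $r>0$ and large $N$, the $l$-th interpolated path differs from $A^{(l)}$ by at most $\norm K_{L^1}w(A^{(l)},r)$. Therefore, almost surely,
\[
\limsup_{N\to\infty}d_{BL}(\hat P_N,P_N)\le\E\min\big(2,\norm K_{L^1}w(A,r)\big),
\]
and the right side tends to zero with $r$. It follows that
\[
d_{BL}(P_{\hat\theta_N},P_\theta)\le2\,d_{BL}(\hat P_N,P_\theta)\to0.
\]
Every limit point $\theta^*$ of $\hat\theta_N$ thus satisfies $P_{\theta^*}=P_\theta$, and Theorem \ref{thm:main} applies. The last assertion follows from compactness.
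\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:meinhardt}]
Consider two members of the family with $A\eqd A'$. The reaction curves are $a\mapsto Rq(a)-r_Aa$, where
\[
q(a)=\frac{b_A+a^2}{1+\zeta_Aa^2},\qquad R=\frac{r_A\zeta(x)}{\zeta_I+|i|}>0.
\]
A single curve determines $r_A$ through its odd part. It determines $b_A$ and $\zeta_A$ through the complex zeros and poles of its even part. By Theorem \ref{thm:curves}(ii) the two systems have a curve in common, so these three parameters agree, as do $D_A$ and $\sigma_A$.

Since $q(1)\ne q(0)$, Theorem \ref{thm:curves}(i) shows that $(A,(\zeta_I+|I|)/\zeta)$ has the same law in both systems. By Proposition \ref{prop:reach}, the support of $(\zeta_I+|I(T,x)|)/\zeta(x)$ has left endpoint $\zeta_I/\zeta(x)$. This function of $x$ determines $\zeta_I$ and $a_*$. Hence $(A,|I|)\eqd(A',|I'|)$.

Let $\tau>0$ be the first time at which $\min_x|I(t,x)|=0$, capped at $T$. Up to $\tau$ we have $I=|I|$. So the process $(A,I)$ stopped at $\tau$ has the same law in both systems. This identifies the initial law, and it identifies $\sigma_I$ through the quadratic variation of $\ip I1$.

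By uniqueness of the semimartingale decomposition of $\ip I{e_j}$, for $t<\tau$,
\[
(b_I-b_I')\ip{A_t}{e_j}=\big((D_I-D_I')k_j^2+r_I-r_I'\big)\ip{I_t}{e_j}.
\]
Taking the covariation with $\ip A{e_j}$ gives $b_I=b_I'$. The process $\ip I{e_j}$ cannot vanish on $[0,\tau)$. Otherwise its equation would force $\ip A{e_j}$ to vanish there too, although the latter has positive quadratic variation. Thus $(D_I-D_I')k_j^2+r_I-r_I'=0$ for all $j$, which gives $D_I=D_I'$ and $r_I=r_I'$.

Consistency follows as in the proof of Corollary \ref{cor:est}.
\end{proof}

\end{document}
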